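# Instance-Optimal Learning of All Equilibria of Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areyan Viqueira, Cousins, Upfal and Greenwald showed that estimating every utility of a simulation-based game to a common accuracy recovers all of its equilibria, with perfect recall and approximately perfect precision. Later algorithms save queries by pruning, but still estimate a fixed share of the utilities to full accuracy in order to learn mixed equilibria. We obtain the same guarantee at a cost governed by the game itself. We define a complexity $T$ for each game, and give an algorithm that learns all pure and mixed equilibria with probability $1-\delta$ from $\tilde O(T\,(d+\ln(1/\delta)))$ expected queries. Here $d$ is the *sum* of the sizes of the strategy sets. When variances are bounded below, every correct algorithm needs $\tilde\Omega(T\ln(1/\delta))$ queries on that same game. We also show that the term $Td$ is unavoidable, so the overhead of our algorithm is the best possible, up to logarithmic factors. All bounds hold at finite accuracy and confidence, for general-sum games with any number of agents. On an $n$-agent matching pennies game, the cost falls from $\Omega(2^n/\epsilon^2)$ to $\tilde O(2^n+1/\epsilon^2)$.

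## 1 Introduction

In many multi-agent systems, the only way to find out what a strategy profile is worth is to simulate it. Such **simulation-based games** are the subject of **empirical game-theoretic analysis** (EGTA) [19]. Simulations are noisy and expensive, so the basic question is how many of them an analyst needs in order to learn the equilibria.

The main theorem of Areyan Viqueira, Cousins, Upfal and Greenwald [3] gives one answer. Let $u$ be a game with $N$ utilities in $[0,1]$, and let $E_\epsilon(u)$ be its set of $\epsilon$-Nash equilibria. After $O(N\ln(N/\delta)/\epsilon^2)$ utility samples, the empirical game $\hat u$ satisfies, with probability $1-\delta$,

$$E_0(u)\subseteq E_{2\epsilon}(\hat u)\subseteq E_{4\epsilon}(u).\tag{1}$$

The first inclusion is **recall** and the second is **precision**. The proof goes through a uniform approximation of $u$, which can be far more than (1) requires. A profile is ruled out by a single profitable deviation, and the payoff of a mixed profile averages the errors of many utilities.

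We ask what recall and precision cost *on a given game*. Our benchmark, $\mathrm{OPT}_\delta$, is the least expected number of queries made on that game by any algorithm that, on all games, outputs a set with the required recall and precision with probability $1-\delta$. That algorithm may be tailored to the game in question. Let $d$ be the total number of pure strategies of all the agents. We prove three results.

1. We define a **certificate complexity** $T$. When variances are bounded below by a constant, $\mathrm{OPT}_\delta=\tilde\Omega(T\ln(1/\delta))$ (Theorem 3.3).
2. One algorithm uses $\tilde O(T\,(d+\ln(1/\delta)))$ expected queries on every game with bounded noise (Theorem 4.1). It can also produce an empirical game satisfying (1) (Corollary 4.6).
3. For all sizes of the strategy sets and all small enough tolerances, every algorithm uses $\Omega(d/\ln(1/\delta))\cdot\mathrm{OPT}_\delta$ queries on some game (Theorem 5.2).

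Hence, in this setting, the best achievable ratio to $\mathrm{OPT}_\delta$ is

$$\tilde\Theta\bigl(1+d/\ln(1/\delta)\bigr).$$

The tilde hides factors polylogarithmic in $N$ and in the inverse tolerance. With $n$ agents of $k$ strategies each, $N=nk^n$, whereas $d=nk$.

**Related Work.** Finite-sample guarantees through uniform approximation are due to Tuyls et al. [18] and to [3]. Areyan Viqueira, Cousins and Greenwald [2] and Cousins et al. [5] made them sensitive to variance. The closest work is that of Mishra, Cousins and Greenwald [16], who correct the regret pruning rule of [2] and extend it to mixed equilibria. All of these methods bound each utility separately, and their guarantees for mixed equilibria can be loose by a factor of nearly $N$ (Section 5.1). Lanier, Farmer and Vorobeychik [12] weight errors by the opponent's strategy, but certify only the one equilibrium they return. Instance-dependent bounds are also known for finding one equilibrium of a zero-sum game [13, 14].

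Our problem is a pure exploration problem with many correct answers. The general theory of such problems [6, 17] identifies the optimal cost as $\delta\to0$. At fixed confidence, Chen et al. [4] solve problems with $N$ Gaussian arms and a unique answer at a cost of their lower-bound complexity times $\ln(1/\delta)+N^3$, up to logarithms. They also show that a term linear in $N$ is necessary in general. For equilibria, we bring this term down to $d$.

Several ingredients come from elsewhere. The complexity $T$ adapts the allocation programs of [4, 9], and the lower bounds use the standard change of measure [10]. Playing an allocation against a no-regret learner [8] appears in [7]. Our design step is modelled on Kiefer and Wolfowitz [11], and our allocation update on online set cover [1]. Random sample sizes are used in [4] to detect a signal of unknown sparsity. What is new is a way of combining these so that the cost of finding the relevant deviations and the cost of a union bound over mixed profiles, each about $d$, add rather than multiply.

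**Outline.** Section 2 replaces uniform approximations with certificates. Section 3 sets up the query model and proves the lower bound. Section 4 presents the algorithm. Section 5 gives two examples: one separates the algorithm from earlier ones, and the other shows that its overhead is necessary.

## 2 Approximation Framework

We first express regret through $d$ linear functions of the utilities. We then describe which errors in the utilities are harmless.

### 2.1 Basic Game Theory

**Definition 2.1 (Normal-Form Game).** A game has a set $P$ of $n\ge2$ agents, finite strategy sets $S_p$ with $|S_p|\ge2$, and utilities $u\in\mathbb R^I$. Here $S=\prod_pS_p$, and $I=P\times S$ is the **index set**. We write $N=|I|$ and $d=\sum_p|S_p|$.

Note that $4\le d\le N$ and $n\le\log_2N$. For $m\in\mathbb R_+^I$, we write $|m|=\sum_im_i$.

The index set splits into $d$ disjoint **blocks** $I_j=\{(p,s):s_p=a\}$, one for each pair $j=(p,a)$ with $a\in S_p$. For a mixed profile $x$, put $w^x_{(p,s)}=\prod_{p'\ne p}x_{p'}(s_{p'})$. On each block, $w^x$ is a probability vector.

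**Definition 2.2 (Regret).** The **deviation payoffs** at $x$ are $\theta_j(x;u)=\sum_{i\in I_j}w^x_iu_i$. For $\theta\in\mathbb R^d$, let

$$\operatorname{reg}(x,\theta)=\max_{p,a}\Bigl(\theta_{(p,a)}-\sum_{b\in S_p}x_p(b)\,\theta_{(p,b)}\Bigr).$$

The **regret** at $x$ is $\operatorname{Reg}(x;u)=\operatorname{reg}(x,\theta(x;u))$.

The function $\operatorname{reg}(x,\cdot)$ is $2$-Lipschitz in the $\ell_\infty$-norm.

Fix a nonempty set $X$ of candidate mixed profiles. The main cases are all mixed profiles and all pure profiles. Let $E_\alpha(u)=\{x\in X:\operatorname{Reg}(x;u)\le\alpha\}$. Fix also two tolerances $0\le\alpha<\beta\le1/2$. A set $\hat E$ is **valid** for $u$ if

$$E_\alpha(u)\subseteq\hat E\subseteq E_\beta(u).$$

Thus (1) says that $E_{2\epsilon}(\hat u)$ is valid for $(\alpha,\beta)=(0,4\epsilon)$.

### 2.2 Certifying Equilibria

Let $u\in[0,1]^I$, and let $\sigma_i^2\in[0,1/4]$ be the noise variance at index $i$. For an **allocation** $m\in[1,\infty)^I$ and a number $\gamma\in(0,1]$, define

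$$\|h\|_{m,\gamma}^2=\sum_{i\in I}\frac{m_ih_i^2}{\sigma_i^2+\gamma}.$$

**Definition 2.3 (Certificate Complexity).** The pair $(m,\gamma)$ is a **certificate** if $E_\alpha(u')\subseteq E_\beta(u'')$ for all $u',u''\in\mathbb R^I$ with $\|u'-u\|_{m,\gamma}<1$ and $\|u''-u\|_{m,\gamma}<1$. The **certificate complexity** $T=T_{\alpha,\beta}$ is the infimum of $|m|+N/\gamma$ over all certificates.

The term $N/\gamma$ pays for learning the variances to resolution $\gamma$. Always $T\ge2N$.

**Lemma 2.4 (Bounds on Certificate Complexity).**

1. $T\le16\sum_i\sigma_i^2/(\beta-\alpha)^2+17N/(\beta-\alpha)$.
2. Let $g(x)=\max\{\operatorname{Reg}(x;u)-\alpha,\ \beta-\operatorname{Reg}(x;u)\}$. If an allocation $m$ satisfies $5\sum_{i\in I_j}(w_i^x)^2/m_i\le g(x)^2$ for all $x\in X$ and all $j$, then $(m,1)$ is a certificate.

*Proof.* For 1, take $\gamma=\beta-\alpha$ and $m_i=16(\sigma_i^2+\gamma)/\gamma^2$. Then $\|h\|_{m,\gamma}<1$ implies $\|h\|_\infty<\gamma/4$. So the regrets under $u'$ and $u''$ differ by less than $\beta-\alpha$.

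For 2, let $\|h\|_{m,1}<1$. By Cauchy–Schwarz, $\theta_j(x;h)^2<\frac54\sum_{i\in I_j}(w_i^x)^2/m_i\le g(x)^2/4$. So $h$ changes the regret at $x$ by less than $g(x)$. Either that regret stays above $\alpha$ for all such $h$, or it stays below $\beta$ for all such $h$. ∎

By part 1, $T$ never exceeds the order of the cost of a variance-sensitive uniform approximation [5].

## 3 Learning Framework

We now specify the simulator, and show that any correct algorithm must pay for a certificate.

### 3.1 Simulators and Learners

**Definition 3.1 (Simulation-Based Game).** A simulation-based game $\Gamma$ assigns to each index $i$ a distribution $\nu_i$ on $[0,1]$, with mean $u_i$ and variance $\sigma_i^2$. A **query** at $i$ returns a fresh independent draw from $\nu_i$.

**Definition 3.2 (Correctness).** An algorithm is **$\delta$-correct** if, on every simulation-based game with the given strategy sets, it halts almost surely and outputs a valid set with probability at least $1-\delta$. We write $Q$ for its number of queries, and $\mathrm{OPT}_\delta(\Gamma)$ for the infimum of $\mathbb E_\Gamma[Q]$ over all $\delta$-correct algorithms.

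We assume $\delta\le1/8$ throughout.

### 3.2 A Lower Bound for Each Game

We use the following change-of-measure inequality [10], a consequence of the chain rule and data processing. Suppose an algorithm queries index $i$ a finite expected number $\bar Q_i$ of times on $\Gamma$. Then, for any game $\Gamma'$ and any event $\mathcal A$ determined by the time it halts,

$$\sum_i\bar Q_i\,\mathrm{KL}(\nu_i\|\nu_i')\ge\mathrm{kl}\bigl(\mathbb P_\Gamma(\mathcal A),\mathbb P_{\Gamma'}(\mathcal A)\bigr),\tag{2}$$

where $\mathrm{kl}$ is the binary relative entropy.

**Theorem 3.3 (Certificates Are Necessary).** Suppose $\sigma^2=\min_i\sigma_i^2>0$. Then:

1. $\displaystyle\mathrm{OPT}_\delta(\Gamma)\ge\frac1{12}\Bigl(T-\frac{9N}{\sigma^2}\Bigr)\ln\frac1\delta$.
2. If $X\supseteq S$, then $\displaystyle\mathrm{OPT}_\delta(\Gamma)\ge\frac{\sigma^2}{120\,n\ln(1/\sigma^2)}\,T\ln\frac1\delta$.

*Proof.* Fix a $\delta$-correct algorithm with $\bar Q=\mathbb E_\Gamma[Q]<\infty$. Put $\gamma=\sigma^2$ and $\kappa=\mathrm{kl}(1/2,\delta)\ge\frac16\ln(1/\delta)$.

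Suppose $x\in X$ has regret at most $\alpha$ in a game $\Gamma'$, and more than $\beta$ in a game $\Gamma''$. On $\Gamma$, one of the events $x\in\hat E$ and $x\notin\hat E$ has probability at least $1/2$. That event is an error on $\Gamma''$ or on $\Gamma'$, respectively. Hence:

$$\text{the left side of (2) is at least }\kappa\text{ for one of }\Gamma',\Gamma''.\tag{3}$$

For 1, put $m_i=2\bar Q_i/\kappa+8/\gamma$, and let $\|h\|_{m,\gamma}<1$. Then $h_i^2<(\sigma_i^2+\gamma)\gamma/8\le\sigma_i^4/4$. Let $\nu_i'$ have density $\omega\mapsto1+h_i(\omega-u_i)/\sigma_i^2$ with respect to $\nu_i$. This density lies in $[1/2,3/2]$, and $\nu'_i$ has mean $u_i+h_i$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$,

$$\sum_i\bar Q_i\,\mathrm{KL}(\nu_i\|\nu_i')\le\sum_i\frac{\bar Q_ih_i^2}{\sigma_i^2}\le\kappa\|h\|_{m,\gamma}^2<\kappa.$$

By (3), $(m,\gamma)$ is a certificate. So $T\le2\bar Q/\kappa+9N/\gamma$.

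For 2, note that $\sigma_i^2\le u_i(1-u_i)$ gives $u_i\le1-\gamma$. To *raise* an index is to replace $\nu_i$ by the mixture with weight $\gamma$ on $\nu_i$ and weight $1-\gamma$ on the point $1$. To *lower* it is to do the same with the point $0$. Either change has $\mathrm{KL}(\nu_i\|\nu_i')\le\ln(1/\gamma)$.

Given $s\in S$, obtain $s^+$ by cyclically shifting agent 1's strategy. Raising $(p,s)$ for every $p$ makes $s$ an equilibrium. Lowering $(1,s)$ and raising $(1,s^+)$ gives $s$ a regret above $1-2\gamma\ge\beta$. By (3),

$$\Bigl(\bar Q_{(1,s^+)}+\sum_p\bar Q_{(p,s)}\Bigr)\ln(1/\gamma)\ge\kappa.$$

Summing over $s$ gives $N=n|S|\le2n\bar Q\ln(1/\gamma)/\kappa$. Substitute this into $T\le2\bar Q/\kappa+9N/\gamma$. ∎

*Remark 3.4.* In [3], one run of the simulator at $s$ reveals the whole utility vector $\omega\in[0,1]^n$. Our upper bound holds in that model under any dependence among agents, since the other coordinates can be ignored.

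Part 2 of the lower bound also extends, with a factor polynomial in $n$ and $1/\sigma$, if runs are independent and each covariance matrix $\Sigma_s$ has least eigenvalue at least $\sigma^2$. In the proof of part 1, use $\gamma=1$, the allocation $m_{(p,s)}=2\bar Q_s/(\sigma^2\kappa)+5n/\sigma^4$, and the density $1+h(s)^\top\Sigma_s^{-1}(\omega-u(s))$. In the proof of part 2, raise or lower all coordinates of a profile at once, with mixture weight $\sigma^2$ as before.

### 3.3 Concentration Inequalities

The algorithm needs two standard estimates, both proved in the Appendix.

**Lemma 3.5 (Variance Proxies).** Let $f\ge1$ and $\delta'\in(0,1)$. Query each index $1+\lceil2f\ln(2N/\delta')\rceil$ times, and put $v_i=2\hat\sigma_i^2+3/f$, where $\hat\sigma_i^2$ is the unbiased sample variance. With probability at least $1-\delta'$,

$$\sigma_i^2+1/f\le v_i\le7(\sigma_i^2+1/f)\quad\text{for all }i.\tag{4}$$

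Given such proxies, define, for a mixed profile $y$ and an allocation $m$,

$$V_j(y,m)=\sum_{i\in I_j}\frac{(w_i^y)^2v_i}{m_i}.$$

**Lemma 3.6 (Estimating a Deviation Payoff).** Let $L=3\ln(200d)$ and $K\ge1$. Suppose $v_i\ge\sigma_i^2$ and $m_iv_i\ge1$ for all $i$. For $i\in I_j$, let $\hat u_i$ be the average of $\lceil KLm_i\rceil$ queries. Then, for each $y$,

$$\mathbb P\Bigl(|\theta_j(y;\hat u)-\theta_j(y;u)|\ge\sqrt{V_j(y,m)/K}\Bigr)\le\frac1{100d}.$$

## 4 Learning Algorithm

A cheapest certificate depends on the unknown game, so the learner must search for a good allocation as it samples. Our algorithm, **progressive sampling with refutation** (PSR), does so in stages, with a budget parameter $B$ that doubles from one stage to the next.

### 4.1 Hypotheses and Conflicts

Fix an integer $B$. A **grid profile** is a mixed profile whose probabilities are multiples of $1/(dB)$. Round each $x\in X$ to a grid profile $\bar x$, changing each probability by at most $1/(dB)$. The $\ell_1$-distance between product distributions is at most the sum of the distances between their factors, so

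$$\sum_{i\in I_j}|w_i^x-w_i^{\bar x}|\le1/B\quad\text{for every }j.\tag{5}$$

A **hypothesis** is a pair $(y,t)$, where $y$ is a grid profile and $t\in\{0,1/B,\dots,1\}^d$. There are at most $M=(dB+1)^{2d}$ hypotheses. We use three terms.

- The hypothesis $(y,t)$ is **true** if $\|\theta(y;u)-t\|_\infty\le1/B$.
- It **covers** $(x,\theta)\in X\times\mathbb R^d$ if $\bar x=y$ and $\|\theta-t\|_\infty\le2/B$.
- A **conflict** $e$ is a pair of hypotheses $(y,t')$ and $(y,t'')$, possibly equal, that cover $(x,\theta')$ and $(x,\theta'')$ for a common $x$, with $\operatorname{reg}(x,\theta')\le\alpha$ and $\operatorname{reg}(x,\theta'')>\beta$.

By (5), each pair $(x,\theta(x;u))$ is covered by a true hypothesis. The set of conflicts does not depend on $u$.

For a conflict $e$ with grid profile $y$, write $V_{e,j}(m)=V_j(y,m)$. The **share** of an index $i\in I_j$ is

$$\pi_{e,i}(m)=\frac{(w_i^y)^2v_i}{m_iV_{e,j}(m)}.$$

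The shares sum to one over each block.

### 4.2 Progressive Sampling with Refutation

PSR tries to refute one hypothesis of every conflict. Each round tests all hypotheses at constant confidence, and favours the conflicts that have rarely been contradicted. When a test succeeds, the indices responsible for it receive more samples in all later rounds of the stage.

---

**Algorithm 1: PSR**

**Input:** a simulator, candidates $X$, tolerances $\alpha<\beta$, and failure probability $\delta$.

Let $A=500\ln(2N)$ and $L=3\ln(200d)$. Fix an order on the blocks. For $\ell=1,2,\dots$:

1. Set $f=2^\ell$, $B=fN$, $\delta_\ell=\delta/2^{\ell+1}$ and $R=\lceil30\ln(M/\delta_\ell)\rceil$. Compute $v$ by Lemma 3.5 with $\delta'=\delta_\ell$. Set $\mu_i=f$ for all $i$.

2. If there are any conflicts, repeat for $R$ rounds:

   **(a) Weigh.** Let $c_e$ be the number of earlier rounds of this stage in which conflict $e$ was hit. Let $q$ be the distribution on conflicts with $q_e\propto2^{-c_e}$.

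   **(b) Design.** Among allocations $m\ge\mu$, choose one that minimizes
   $$\sum_eq_e\sum_j\ln V_{e,j}(m)+\frac dB|m|.$$

   **(c) Sample.** Independently for each block, draw $U_j$ uniformly from $(0,1)$, and set $\lambda_j=\min\{1/U_j,d\}$. For $i\in I_j$, let $\hat u_i$ be the average of $\lceil A\lambda_jLm_i\rceil$ fresh queries.

   **(d) Test.** A hypothesis $(y,t)$ is **flagged** in block $j$ if
   $$|\theta_j(y;\hat u)-t_j|>\frac1B+\sqrt{\frac{V_j(y,m)}{A\lambda_j}}.$$
   A conflict $e$ is **hit** in block $j$ if one of its hypotheses is flagged there. Let $Z_{e,j}=1$ if $j$ is the first block in which $e$ is hit, and $Z_{e,j}=0$ otherwise.

   **(e) Update.** For each $j$ and each $i\in I_j$, set
   $$G_i=\frac1{m_i}\sum_eq_eZ_{e,j}\,\pi_{e,i}(m),\qquad\mu_i\leftarrow\mu_i\Bigl(1+\frac BR\,G_i\Bigr).$$

3. A hypothesis is **refuted** if it was flagged in at least $R/8$ rounds. If every conflict contains a refuted hypothesis, halt and return
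   $$\hat E=\{x\in X:\text{an unrefuted hypothesis covers some }(x,\theta)\text{ with }\operatorname{reg}(x,\theta)\le\alpha\}.$$

---

**Theorem 4.1 (Guarantees of PSR).** PSR is $\delta$-correct. There is an absolute constant $C$ such that, on every simulation-based game,

$$\mathbb E[Q]\le C\,T\,\Bigl(d\ln\frac N{\beta-\alpha}+\ln\frac1\delta\Bigr)\ln N\,\ln^2d.$$

The proof rests on three lemmas about a single stage. The first holds on every sample path. Note that $R\ge d$.

**Lemma 4.2 (Growth of the Allocation).** In each round, let $z_i=\sum_eq_e\pi_{e,i}(m)$. Then $z_i/m_i\le d/B$ for all $i$, and $|m|\le3B$. Moreover, for each $i$, the sum of $G_i$ over the rounds is at most $2R\ln(2N)/B$.

*Proof.* Cauchy–Schwarz gives $V_{e,j}(m)\ge\min_iv_i/|m|$. So the objective in (b) tends to infinity with $|m|$, and a minimizer exists.

The partial derivative of the objective in $m_i$ is $d/B-z_i/m_i$. At a minimizer it is nonnegative, and it is zero whenever $m_i>\mu_i$. Hence $z_i/m_i\le d/B$ and $m_i\le\mu_i+Bz_i/d$. As $\sum_iz_i=d$, we get $|m|\le|\mu|+B$.

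Since $\mu\le m$, we have $\sum_i\mu_iG_i\le\sum_eq_e\sum_jZ_{e,j}\le1$. Each round therefore adds at most $B/R$ to $|\mu|$, which starts at $B$. So $|\mu|\le2B$ and $|m|\le3B$.

Finally, $G_i\le z_i/m_i\le d/B$, so $BG_i/R\le1$. Each round thus raises $\ln\mu_i$ by at least $BG_i/(2R)$. The total rise is at most $\ln(2B/f)=\ln(2N)$. ∎

Next we transfer a certificate to the grid. For a hypothesis $(y,t)$, define its **violation** in block $j$ as $(|\theta_j(y;u)-t_j|-1/B)_+$. Let $\Delta_{e,j}$ be the larger of the violations of the two hypotheses of $e$.

**Lemma 4.3 (Separation of Conflicts).** Suppose that (4) holds and $B>28T$. Then there is an allocation $m^*$ with $|m^*|\le B$ such that every conflict $e$ satisfies

$$\sum_j\frac{\Delta_{e,j}^2}{V_{e,j}(m^*)}\ge1.$$

*Proof.* Choose a certificate $(m^\circ,\gamma)$ with $|m^\circ|+N/\gamma\le B/28$, and put $m^*=28m^\circ$. Since $1/f=N/B\le\gamma$, we have $v_i\le7(\sigma_i^2+\gamma)$.

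Suppose the sum is less than $1$ for some conflict $e$, witnessed by $x,\theta',\theta''$. Let $\Delta_j\le\Delta_{e,j}$ be the violations of its first hypothesis $(y,t')$. For $i\in I_j$, put

$$h_i=\pm\frac{\Delta_jw_i^yv_i}{m_i^*V_{e,j}(m^*)},$$

with the sign of $t'_j-\theta_j(y;u)$. Then $\theta_j(y;h)=\pm\Delta_j$, so $\|\theta(y;u+h)-t'\|_\infty\le1/B$. Also,

$$\|h\|_{m^\circ,\gamma}^2\le\frac7{28}\sum_i\frac{m_i^*h_i^2}{v_i}=\frac14\sum_j\frac{\Delta_j^2}{V_{e,j}(m^*)}<\frac14.$$

As $m_i^\circ\ge1$, this implies $\|h\|_\infty\le1$, and so $\|u+h\|_\infty\le2$. By (5) and the definition of covering,

$$\|\theta(x;u+h)-\theta'\|_\infty\le2/B+1/B+2/B=5/B.$$

Let $h'$ be equal, on block $j$, to the constant $\theta'_j-\theta_j(x;u+h)$. Then

$$\|h'\|^2_{m^\circ,\gamma}\le\frac{25|m^\circ|}{B^2\gamma}\le\Bigl(\frac5{28}\Bigr)^2.$$

So $u'=u+h+h'$ satisfies $\|u'-u\|_{m^\circ,\gamma}<1$ and $\theta(x;u')=\theta'$. In the same way, the second hypothesis gives $u''$ with $\|u''-u\|_{m^\circ,\gamma}<1$ and $\theta(x;u'')=\theta''$. Now $x\in E_\alpha(u')\setminus E_\beta(u'')$, which contradicts the choice of $(m^\circ,\gamma)$. ∎

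The third lemma is the main step. Suppose a conflict is rarely hit, although $m^*$ separates it. Then its rare hits tend to occur in blocks where $m$ is much smaller than $m^*$, and they cause large updates. By Lemma 4.2, this cannot happen often.

**Lemma 4.4 (Termination).** Suppose $B>28T$, and condition on proxies $v$ that satisfy (4). Then the stage halts with probability at least $9/10$.

*Proof.* We may assume that there are conflicts. Take $m^*$ from Lemma 4.3.

*One conflict in one round.* Condition on the history before the round, which fixes $q$ and $m$. Put

$$\chi_{e,j}=\sum_{i\in I_j}\pi_{e,i}(m)\frac{m_i^*}{m_i},\qquad\varphi_{e,j}=\frac{A\,\Delta_{e,j}^2}{4V_{e,j}(m)}.$$

By Cauchy–Schwarz,

$$V_{e,j}(m)^2\le V_{e,j}(m^*)\sum_{i\in I_j}\frac{(w_i^y)^2v_im_i^*}{m_i^2}=V_{e,j}(m^*)\,V_{e,j}(m)\,\chi_{e,j}.$$

Lemma 4.3 therefore gives

$$\sum_j\varphi_{e,j}\chi_{e,j}\ge A/4.\tag{6}$$

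Let $H_{e,j}$ be the probability that $e$ is hit in block $j$, and let $\psi_e$ be the probability that it is hit in no block. The blocks are sampled independently, so

$$\mathbb E[Z_{e,j}]=H_{e,j}\prod_{j'<j}(1-H_{e,j'})\ge H_{e,j}\psi_e.\tag{7}$$

If $\lambda_j\varphi_{e,j}\ge1$, then $\Delta_{e,j}\ge2\sqrt{V_{e,j}(m)/(A\lambda_j)}$. Given such a value of $\lambda_j$, Lemma 3.6 with $K=A\lambda_j$ shows that $e$ is hit in block $j$ with probability at least $0.99$. That lemma applies because $m_i\ge f$ and $v_i\ge\sigma_i^2+1/f$.

If $\varphi_{e,j}\ge1$ for some $j$, it follows that $\psi_e\le0.01$. Otherwise, observe that $\mathbb P(\lambda_j\ge1/\varphi)=\varphi$ for $\varphi\in[1/d,1]$. Hence $\varphi_{e,j}\le2H_{e,j}+1/d$ for every $j$. Insert this into (6), multiply by $\psi_e$, and use (7). In both cases we obtain

$$\psi_e\le0.01+\frac4A\Bigl(2\sum_j\mathbb E[Z_{e,j}]\chi_{e,j}+\frac1d\sum_j\chi_{e,j}\Bigr).\tag{8}$$

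*Averaging over conflicts and rounds.* By the definition of $G_i$, and by Lemma 4.2,

$$\sum_eq_e\sum_jZ_{e,j}\chi_{e,j}=\sum_im_i^*G_i,\qquad\sum_eq_e\sum_j\chi_{e,j}=\sum_i\frac{m_i^*z_i}{m_i}\le d.$$

Lemma 4.2 also shows that the first of these quantities sums to at most $2R\ln(2N)$ over the rounds. Let $\rho_r$ be the $q$-mass of the conflicts hit in round $r$. Averaging (8) over $q$ and over the rounds, and taking expectations,

$$\mathbb E\Bigl[\frac1R\sum_r(1-\rho_r)\Bigr]\le0.01+\frac4A\bigl(4\ln(2N)+1\bigr)\le0.05.$$

By Markov's inequality, $\sum_r\rho_r\ge R/2$ with probability at least $9/10$.

*From the average to every conflict.* The total weight $\sum_e2^{-c_e}$ starts at no more than $M^2$, and round $r$ multiplies it by $1-\rho_r/2$. If $\sum_r\rho_r\ge R/2$, then at the end every conflict satisfies $2^{-c_e}\le M^2\exp(-R/4)$. As $\ln M\le R/30$,

$$c_e\ge\frac{R/4-R/15}{\ln2}\ge\frac R4.$$

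So one hypothesis of each conflict was flagged in at least $R/8$ rounds, and the stage halts. ∎

*Proof of Theorem 4.1.* We begin with correctness. Suppose (4) holds in stage $\ell$. By Lemma 3.6 and a union bound over the blocks, a true hypothesis is flagged in each round with conditional probability at most $0.01$. By the exponential Markov inequality, it is refuted with probability at most

$$\exp(-R/8)\,(1.02)^R\le\exp(-R/10)\le\delta_\ell/M.$$

So, with probability at least $1-\sum_\ell2\delta_\ell=1-\delta$, no true hypothesis is refuted in any stage.

On this event, each $(x,\theta(x;u))$ is covered by an unrefuted hypothesis in the final stage. If $x\in E_\alpha(u)$, that hypothesis puts $x$ in $\hat E$. If $x\in\hat E\setminus E_\beta(u)$, that hypothesis forms a conflict with the one that put $x$ in $\hat E$. Neither is refuted, contrary to the halting rule. So $\hat E$ is valid.

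We now count queries. We have $\mathbb E[\lambda_j]=1+\ln d$ and $|m|\le3B$, so a round makes at most $6ALB(1+\ln d)$ queries in expectation. Step 1 makes $O(BR)$ queries, and $R=O(d\ln B+\ln(1/\delta))$. Given that a stage is reached, its expected cost is therefore

$$O\bigl(B\,(d\ln B+\ln(1/\delta))\ln N\ln^2d\bigr).$$

Let $B_0$ be the first budget above $28T$. Since $T\ge2N$, we have $B_0\le56T$. By Lemmas 3.5 and 4.4, each stage from $B_0$ on halts with conditional probability at least $9/10-\delta_\ell\ge3/4$. So the budget $2^kB_0$ is reached with probability at most $4^{-k}$.

Hence PSR halts almost surely, and its total expected cost is within a constant factor of the bound at $B_0$. Finally, $\ln B_0=O(\ln(N/(\beta-\alpha)))$ by Lemma 2.4. ∎

### 4.3 Consequences

Theorems 3.3 and 4.1 together give the comparison announced in the introduction.

**Corollary 4.5 (Instance Optimality).** Let $X\supseteq S$, and suppose all variances are at least a constant $\sigma^2>0$. Then PSR satisfies

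$$\frac{\mathbb E_\Gamma[Q]}{\mathrm{OPT}_\delta(\Gamma)}=O_\sigma\!\left(\Bigl(1+\frac{d\ln(N/(\beta-\alpha))}{\ln(1/\delta)}\Bigr)\,n\ln N\ln^2d\right)=\tilde O\Bigl(1+\frac d{\ln(1/\delta)}\Bigr).$$

We can also return an empirical game in place of a set.

**Corollary 4.6 (Empirical Games).** Let $\epsilon\le1/8$ and $T(\epsilon)=T_{0,2\epsilon}+T_{2\epsilon,4\epsilon}$. With

$$O\bigl(T(\epsilon)\,(d\ln(N/\epsilon)+\ln(1/\delta))\ln N\ln^2d\bigr)$$

expected queries, one can output a game $\hat u$ that satisfies (1) with probability at least $1-\delta$.

*Proof.* Run PSR with failure probability $\delta/2$ for the tolerances $(0,2\epsilon)$, and again for $(2\epsilon,4\epsilon)$. Call the outputs $\hat E_1$ and $\hat E_2$. Return any $\hat u\in[0,1]^I$ for which both are valid, or an arbitrary game if there is none. When both runs succeed, such a game exists, since $u$ is one. Then

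$$E_0(u)\subseteq\hat E_1\subseteq E_{2\epsilon}(\hat u)\subseteq\hat E_2\subseteq E_{4\epsilon}(u).\qquad∎$$

*Remark 4.7.* A uniform $\epsilon/2$-approximation guarantees $E_\eta(u)\subseteq E_{\eta+\epsilon}(\hat u)\subseteq E_{\eta+2\epsilon}(u)$ for $\eta\in\{0,2\epsilon\}$. Any algorithm with this guarantee solves both tasks above, so Theorem 3.3 bounds its cost in terms of $T(\epsilon)$. For algorithms that promise only (1), we obtain a lower bound only in terms of $T_{0,4\epsilon}$.

*Remark 4.8.* On a game that needs every utility at full accuracy, the bound for PSR exceeds that for uniform sampling by a factor $\tilde O(d)$. To avoid this loss, alternate the queries of PSR with those of any other $\delta$-correct algorithm, and stop when either one stops. This at most doubles both the failure probability and the smaller of the two costs.

## 5 Examples

In this section all utilities are Bernoulli random variables with means in $[1/4,3/4]$, so every variance is at least $3/16$.

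### 5.1 Savings over Pruning

In **cyclic matching pennies**, $S_p=\{\pm1\}$. The mean utilities are $u_{(p,s)}=\frac12+\frac14s_ps_{p-1}$ for $p\ge2$, and $u_{(1,s)}=\frac12-\frac14s_1s_n$. Let $X$ consist of all mixed profiles.

**Theorem 5.1 (Cyclic Matching Pennies).** For this game, $T(\epsilon)=O(n/\epsilon^2+n^22^n)$.

*Proof.* Let $\xi_p$ be the mean of $s_p$ under $x$, and let $\xi=\max_p|\xi_p|$. We claim that $\operatorname{Reg}(x;u)\ge\xi/16$.

Suppose not, and read the agents cyclically. The regret of agent $p$ is $|\xi_{p-1}|(1-b_p\xi_p)/4$, where $b_p\in\{\pm1\}$ is its best response. So $|\xi_{p-1}|\ge\xi/2$ forces $b_p\xi_p>1/2\ge\xi/2$. Start at an agent with $|\xi_p|=\xi$, and apply this once around the cycle. The sign is reversed exactly once, at agent 1, which is a contradiction.

For both pairs of tolerances, we therefore have $g(x)\ge\max\{\epsilon,\operatorname{Reg}(x;u)/3\}\ge\max\{\epsilon,\xi/48\}$. For a block $j$ of agent $p$,

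$$\sum_{i\in I_j}(w_i^x)^2=\prod_{p'\ne p}\frac{1+\xi_{p'}^2}2\le\min\{1,\ 2^{1-n}\exp(n\xi^2)\}.$$

Take $m_i=28\cdot2^{-n}/\epsilon^2+11520\,n$ for all $i$. The first term ensures the condition of Lemma 2.4(2) when $\xi^2\le1/n$, and the second ensures it otherwise. As $N=n2^n$, the bound follows. ∎

For constant $\delta$, Corollary 4.6 thus obtains (1) from $\tilde O(2^n+1/\epsilon^2)$ queries.

The earlier algorithms for mixed equilibria use $\Omega(2^n/\epsilon^2)$ queries on this game. Global sampling [3] and the algorithm of [5] estimate every utility to within $\epsilon$. The rationalizability pruning of [2, 3] removes nothing, because the uniform profile is an equilibrium. The criterion of [16, Lemma 3] requires accuracy $\epsilon$ at every empirical best response, and hence at $2^{n-1}$ profiles or more. At $\epsilon=2^{-n/2}$, the comparison is $2^n\operatorname{poly}(n)$ queries against $\Omega(4^n)$.

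### 5.2 Games with a Hidden Deviation

A learner may have to search through nearly all $d$ deviations from a profile, where a tailored algorithm checks just one. This is an instance of the gap between searching and verifying exhibited in [4].

**Theorem 5.2 (The Factor $d$ Is Necessary).** Fix any strategy sets, any $X\supseteq S$, $\alpha=0$ and $\beta\le1/8$. There is a family of $d-n$ games such that:

1. each has $\mathrm{OPT}_\delta=O((\beta^{-2}+N\ln N)\ln(1/\delta))$;
2. every $\delta$-correct algorithm has $\mathbb E[Q]\ge d/(256\beta^2)$ on one of them.

In particular, if $\beta^{-2}\ge N\ln N$, then every $\delta$-correct algorithm has $\mathbb E[Q]/\mathrm{OPT}_\delta=\Omega(1+d/\ln(1/\delta))$ on one of these games.

*Proof.* Number each agent's strategies $1,2,\dots$, and write $\mathbf 1$ and $\mathbf 2$ for the constant profiles. Define a base game $\Gamma_0$ as follows. If $s_{-p}=\mathbf 1_{-p}$, agent $p$'s mean utility is $1/2$. Otherwise it is $1/4$ when $s_p=1$, $3/4$ when $s_p=2$, and $1/2$ when $s_p>2$.

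For $j=(p,a)$ with $a\ne1$, obtain $\Gamma_j$ by raising agent $p$'s mean at $(a,\mathbf 1_{-p})$ to $1/2+2\beta$. The profile $\mathbf 1$ has regret $0$ in $\Gamma_0$, and regret $2\beta$ in each $\Gamma_j$.

For 1, call the indices $(p,\mathbf 1)$ and $(p,(a,\mathbf 1_{-p}))$ special. Consider any game whose means are within $\beta/2$ of those of $\Gamma_j$ at the special indices, and within $1/16$ elsewhere. In that game, $a$ strictly dominates $1$ for agent $p$. Once this strategy $1$ is removed, strategy $2$ is strictly dominant for every other agent, and then also for $p$. So $\mathbf 2$ is the only equilibrium, and $\{\mathbf 2\}$ is valid.

The tailored algorithm makes attempts $k=1,2,\dots,k_0$. Attempt $k$ uses Hoeffding's inequality to estimate the special indices to within $\beta/4$, and the rest to within $1/32$, with total failure probability $\delta/2^{k+1}$. If all estimates lie within these same distances of the means of $\Gamma_j$, it returns $\{\mathbf 2\}$. After $k_0$ unsuccessful attempts, it runs global sampling with failure probability $\delta/2$.

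This algorithm is $\delta$-correct on all games. On $\Gamma_j$, every attempt with accurate estimates succeeds. For large $k_0$, its expected cost is therefore within a constant factor of the cost of the first attempt.

For 2, suppose $\mathbb E[Q]\le\bar Q$ on every $\Gamma_j$. Truncate the algorithm after $4\bar Q$ queries. Let $\mathcal A$ be the event that it has halted by then with $\mathbf 1\notin\hat E$. Then $\mathbb P_{\Gamma_0}(\mathcal A)\le1/8$, while $\mathbb P_{\Gamma_j}(\mathcal A)\ge5/8$ by Markov's inequality.

On $\Gamma_0$, one of the $d-n\ge d/2$ raised indices receives at most $8\bar Q/d$ queries in expectation. Also $\mathrm{kl}(1/2,1/2+2\beta)\le16\beta^2$. By (2) and Pinsker's inequality, $128\beta^2\bar Q/d\ge1/2$. ∎

## 6 Summary and Future Directions

Recall and precision for all equilibria do not require a uniform approximation of the game. PSR obtains them from $\tilde O(T(d+\ln(1/\delta)))$ queries on every game with bounded noise. When variances are bounded below, its ratio to the best algorithm for each game is optimal up to logarithmic factors.

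Three questions remain. First, PSR enumerates $\exp(\tilde O(d))$ hypotheses, and we have not optimized its constants. Our results concern queries only, and a practical implementation is open. Second, the lower bound weakens as the smallest variance tends to zero, and we do not know the optimal ratio in that regime. Third, our benchmark assumes independent runs of the simulator. A learner that reuses one random condition across several profiles, as the model of [3] permits, may do better on some games.

## Appendix: Proofs of the Concentration Lemmas

*Proof of Lemma 3.5.* Maurer and Pontil [15, Theorem 10] show the following for $k\ge2$ i.i.d. samples in $[0,1]$. Each of $\hat\sigma-\sigma$ and $\sigma-\hat\sigma$ exceeds $\sqrt{2\ln(1/\eta)/(k-1)}$ with probability at most $\eta$.

Take $\eta=\delta'/(2N)$. With probability at least $1-\delta'$, we get $|\hat\sigma_i-\sigma_i|\le f^{-1/2}$ for all $i$. Then $\sigma_i^2\le2\hat\sigma_i^2+2/f$ and $\hat\sigma_i^2\le2\sigma_i^2+2/f$, which give (4). ∎

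*Proof of Lemma 3.6.* Write $V=V_j(y,m)$ and $\tau=\sqrt{V/K}\le\sqrt V$. The error is a sum of independent centred terms, one for each query, with total variance at most $V/(KL)$.

Since $m_iv_i\ge1$, we have $(w_i^y/m_i)^2\le(w_i^y)^2v_i/m_i\le V$. So each term is at most $\sqrt V/(KL)$ in absolute value. By Bernstein's inequality, the probability in question is at most

$$2\exp\Bigl(-\frac{KL\tau^2}{2V+\frac23\tau\sqrt V}\Bigr)\le2\exp(-3L/8)\le\frac1{100d}.\qquad∎$$
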